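\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}

\title{How completing a square gives\\ the complexity of the Kaczmarz algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2026, Derezi\'nski and Dong showed that the last iterate of the randomized Kaczmarz algorithm converges at the optimal rate $O(1/T)$. Behind this result is a theorem about random matrix contractions, which they proved by a leave-one-out argument and complex analysis. This paper proves the same theorem, with a smaller constant, from one elementary matrix inequality and a one-line induction.
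\end{abstract}

\section{Introduction}
\label{s:intro}

Stochastic gradient descent (SGD) is usually easiest to analyze through the average of its iterates, while the point that one actually keeps is the last of them. The difference matters already for the algorithm of Kaczmarz \cite{kaczmarz}, which solves a linear system $Ax=b$ by projecting the current point onto the solutions of one equation at a time. When the equations are drawn at random, this algorithm is a form of SGD \cite{nsw}, and it converges exponentially at a speed set by the condition number of $A$ \cite{sv}. A worst-case guarantee has to do without the condition number, and Steinerberger \cite{steinerberger} raised the possibility that the expected squared residual of the $T$-th iterate is always of order $1/T$.

The known rate went from $O(T^{-1/4})$ \cite{evron} to $O(T^{-1/2})$ \cite{attia} and $O(T^{-3/4})$ \cite{dd-colt}, until Derezi\'nski and Dong \cite{dd} reached $O(1/T)$ with a proof found by Gemini and ChatGPT. Schliserman and Koren \cite{sk} later obtained this rate by a second method. Here we give a much shorter route to the result.

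\begin{theorem}\label{thm:intro}
If $Ax^*=b$, then after $T\ge 2/\epsilon$ steps from the origin, the randomized Kaczmarz algorithm satisfies $\E\,\|Ax^{(T)}-b\|^2\le \epsilon\cdot\|A\|_F^2\|x^*\|^2$.
\end{theorem}

What we prove is the general operator bound of \cite[Theorem 3.1]{dd}, under the same assumptions and with the constant $3$ lowered to $2$. The idea is to use the matrix $2I-X^2$ as a potential, which reduces the claim to an inequality about a single step.

Section~\ref{s:background} sets up the problem and reviews the earlier arguments. Section~\ref{s:proof} contains the operator bound and its consequences, with the entire proof of the bound in Sections~\ref{s:induction} and~\ref{s:one-step}. Section~\ref{s:conclusions} closes with two questions. Appendix~\ref{a:moment} gives an extension that is not needed for the main result.

\section{The last iterate: Earlier approaches}
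\label{s:background}

This section explains how the convergence of the algorithm turns into a question about the powers of a linear operator, and how the rate has been established before.

\paragraph{Background and reduction to an operator bound.}
Let $A$ be an $m\times n$ real matrix with nonzero rows $a_1^\top,\dots,a_m^\top$ (zero rows can be discarded), and suppose that $Ax^*=b$. We write $\|\cdot\|$ for the Euclidean norm and $\|A\|_F^2=\sum_i\|a_i\|^2$.

\begin{definition}\label{d:kaczmarz}
The randomized Kaczmarz algorithm sets $x^{(0)}=0$ and
\[
x^{(t+1)}=x^{(t)}-\frac{a_{i_t}^\top x^{(t)}-b_{i_t}}{\|a_{i_t}\|^2}\,a_{i_t},
\]
where the indices $i_0,i_1,\dots$ are independent and equal to $i$ with probability $p_i>0$. Unless stated otherwise, $p_i=\|a_i\|^2/\|A\|_F^2$.
\end{definition}

The error $e_t=x^{(t)}-x^*$ obeys $e_{t+1}=B_te_t$, where the $B_t$ are independent copies of the random orthogonal projection $B=I-a_ia_i^\top/\|a_i\|^2$. Put $\Phi(X)=\E[BXB]$. As $B_t$ is independent of $e_t$, we have $\E[e_{t+1}^\top Xe_{t+1}]=\E[e_t^\top\Phi(X)e_t]$ for every fixed symmetric $X$. Using this $T$ times gives
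\begin{equation}\label{eq:reduction}
\E\big[e_T^\top\big(I-\Phi(I)\big)e_T\big]=e_0^\top\big[(\Phi^T-\Phi^{T+1})(I)\big]e_0,
\end{equation}
where $\Phi^T$ is the $T$-th iterate of $\Phi$. For the default probabilities, $I-\Phi(I)=A^\top A/\|A\|_F^2$, so the left side is the normalized squared residual. The task is therefore to show that consecutive powers of $\Phi$ differ by $O(1/T)$. This reduction comes from \cite{dd}.

\paragraph{The leave-one-out argument.}
The proof in \cite{dd} represents the powers of $\Phi$ through products of independent copies of $B$. It compares a product of $T+1$ factors with each of the products that omit one factor, and expands the difference into linear and quadratic terms. The quadratic terms telescope, thanks to the inequality $(I-B)^2\preceq I-B^2$. The linear terms are the hard part. They are expressed through the derivative of a matrix polynomial in a complex variable, which is then bounded by Cauchy's estimate.

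\paragraph{The multiscale argument.}
Schliserman and Koren \cite{sk} treat all smooth convex losses. They couple SGD to trajectories from which a block of updates has been deleted, and combine the resulting comparisons over dyadic block lengths. This gives the rate $1/T$ up to logarithms. They also report that an adaptation of the method removes the logarithms for quadratic losses, and describe it as arguably simpler than the proof in \cite{dd}. The result they announce is an $O(1/T)$ bound on the risk, which corresponds to evaluating $\Phi^T-\Phi^{T+1}$ at the single matrix $I$, as in \eqref{eq:reduction}.

\paragraph{What is borrowed, and what is new?}
From \cite{dd} we keep the split into linear and quadratic terms, now made within one step, and the inequality $(I-B)^2\preceq I-B^2$. The new observation is that the linear terms can be charged to $I-\Phi(I)$ and $\Phi(X^2)-\Phi(X)^2$, after which they telescope too. The second of these matrices is classical. It is the gap in Kadison's Schwarz inequality \cite{kadison}, and accumulating it along an orbit is a discrete form of the semigroup interpolation behind the local Poincar\'e inequalities of Bakry--\'Emery theory \cite[Chapter 4]{bgl}. The proof does not invoke any result from these works.

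\section{Main result and the short proof}
\label{s:proof}

We first state the operator bound and draw its consequences, and then prove it.

\paragraph{Notation.}
We write $\mathcal S_n$ for the real symmetric $n\times n$ matrices, and $M\preceq N$ when $N-M$ is positive semidefinite. This order is preserved by expectations and by every map $M\mapsto Z^\top MZ$. For $X\in\mathcal S_n$, the operator norm satisfies $\|X\|_\op\le1$ exactly when $-I\preceq X\preceq I$. For a linear map $\Psi$ on $\mathcal S_n$, we let $\|\Psi\|_{\op\to\op}$ be the supremum of $\|\Psi(X)\|_\op$ over such $X$.

\begin{theorem}\label{thm:main}
Suppose that a random matrix $B\in\mathcal S_n$ satisfies $0\preceq B\preceq I$, and define $\Phi(X)=\E[BXB]$ on $\mathcal S_n$. Then all integers $T\ge0$ satisfy
\[
\|\Phi^T-\Phi^{T+1}\|_{\op\to\op}\le\frac{2}{T+1}.
\]
\end{theorem}

\subsection{Consequences for Kaczmarz and SGD}

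In the setting of Definition~\ref{d:kaczmarz} we have $B^2=B$. Hence, with $L=\max_i\|a_i\|^2/p_i$,
\[
I-\Phi(I)=\E[I-B]=\sum_i\frac{p_i}{\|a_i\|^2}\,a_ia_i^\top\succeq\frac1L\,A^\top A.
\]
Inserting this in \eqref{eq:reduction}, where $e_0=-x^*$, and applying Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{c:kaczmarz}
For all $T\ge0$, the Kaczmarz iterates obey
\[
\E\,\|Ax^{(T)}-b\|^2\le\frac{2L\,\|x^*\|^2}{T+1}.
\]
\end{corollary}

The default probabilities give $L=\|A\|_F^2$, which proves Theorem~\ref{thm:intro}. Uniform probabilities give $L\le m\|A\|_\op^2$.

More generally, let $Q\succeq0$ be a square-integrable random matrix with $\E[Q^2]\preceq R\,\E[Q]$ for some $R>0$. Consider the risk and the SGD iteration
\[
\mathcal R(\theta)=\tfrac12(\theta-\theta^*)^\top\E[Q](\theta-\theta^*),
\qquad
\theta^{(t+1)}=\theta^{(t)}-\gamma\,Q_t(\theta^{(t)}-\theta^*),
\]
where $\theta^{(0)}=0$ and the $Q_t$ are independent copies of $Q$. Taking $Q=aa^\top$ for a random vector $a$ gives noiseless regression under a fourth moment condition \cite{bbg}. Taking $Q\preceq RI$ gives the smooth quadratic losses of \cite{sk}. Now $I-\gamma Q$ need not lie between $0$ and $I$, so Theorem~\ref{thm:main} does not apply as stated. However, the same induction works, as we show in Appendix~\ref{a:moment}.

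\begin{corollary}\label{c:sgd}
Let $0<\gamma<2/R$ and $\delta=\min\{1,\,2-\gamma R\}$. Then, for all $T\ge0$,
\[
\E\,\mathcal R(\theta^{(T)})\le\frac{5\,\|\theta^*\|^2}{2\gamma\delta^2(T+1)}.
\]
\end{corollary}

At $\gamma=1/R$, this implies the bound $3R\|\theta^*\|^2/(T+1)$ stated in \cite{dd}. For larger steps, it has $\delta^{-2}$ where the bound of \cite{sk} has $\delta^{-3}$.

\subsection{Proof of the main result}
\label{s:induction}

It helps to begin with numbers in place of matrices. If $\Phi$ is multiplication by $y\in[0,1]$, then we want to bound $s_t=t(y^{t-1}-y^t)$. Starting from $s_0=0$, this sequence satisfies
\[
s_{t+1}=y\,s_t+(1-y)\,y^t,
\]
so $s_t\le1$ by induction. To repeat this for matrices, we would like to have $X-BXB\preceq c\,(I-B^2)$ for some constant $c$ whenever $\|X\|_\op\le1$. No such constant exists. For $B=\diag(1,0)$ and $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, the left side has nonzero off-diagonal entries, while both sides vanish in the top left corner. In this example, the missing corner is supplied by $BX^2B-(BXB)^2=\diag(1,0)$. This suggests replacing the constant upper bound in the induction with the potential
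\[
V(X)=2I-X^2.
\]

\begin{lemma}[One-step bound]\label{lem:step}
In the setting of Theorem~\ref{thm:main}, every $X\in\mathcal S_n$ with $\|X\|_\op\le1$ satisfies
\begin{equation}\label{eq:step}
X-\Phi(X)\preceq V(\Phi(X))-\Phi(V(X)).
\end{equation}
\end{lemma}

The lemma is proved in Section~\ref{s:one-step}. With it, the scalar induction carries over.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\|X\|_\op\le1$ and $X_t=\Phi^t(X)$. The map $\Phi$ preserves order and $\Phi(I)\preceq I$, so $-I\preceq X_t\preceq I$ for all $t$. Put $S_0=0$ and $S_t=t(X_{t-1}-X_t)$ for $t\ge1$. We claim that $S_t\preceq V(X_t)$. This holds at $t=0$ because $V(X)\succeq0$. If it holds at $t$, then by \eqref{eq:step},
\[
S_{t+1}=\Phi(S_t)+X_t-\Phi(X_t)\preceq\Phi(V(X_t))+X_t-\Phi(X_t)\preceq V(X_{t+1}).
\]
Therefore $(T+1)(\Phi^T-\Phi^{T+1})(X)=S_{T+1}\preceq2I$. Replacing $X$ with $-X$ gives the lower bound $-2I$.
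\end{proof}

\subsection{One-step bound via completing the square}
\label{s:one-step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $C=I-B$. The eigenvalues of $B$ lie in $[0,1]$, so $0\preceq C^2\preceq C\preceq I-B^2$. Since $X\preceq I$, we also have $CXC\preceq C^2\preceq C$. Expanding $X=(B+C)X(B+C)$ and completing the square,
\begin{align*}
X-BXB&=CXC+CXB+BXC\\
&=CXC+C+BXCXB-(I-XB)^\top C\,(I-XB)\\
&\preceq 2(I-B^2)+BX(I-B^2)XB\\
&=V(BXB)-B\,V(X)\,B.
\end{align*}
Now take expectations, and note that $\E\,V(BXB)\preceq V(\Phi(X))$ because
\[
\E\big[(BXB)^2\big]-\Phi(X)^2=\E\big[(BXB-\Phi(X))^2\big]\succeq0.\qedhere
\]
\end{proof}

\section{Conclusions}
\label{s:conclusions}

We have reproved the operator bound of Derezi\'nski and Dong, and with it the $O(1/T)$ rate for the last Kaczmarz iterate. Two questions help to place the argument.

\paragraph{In what sense is this proof simpler?}
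Both earlier approaches compare a whole random trajectory with modified copies of itself. They then need a further device to combine the comparisons, namely a complex variable in \cite{dd} and a hierarchy of time scales in \cite{sk}. The proof of Theorem~\ref{thm:main} involves one copy of $B$ and neither device. It needs only the rules of the semidefinite order, one completed square, and the fact that a variance is nonnegative.

\paragraph{What is the best constant?}
We chose $2$ to keep the formulas clean. Let $\varphi=(1+\sqrt5)/2$, so that $1+\varphi^{-1}=\varphi$. Completing the square with $\varphi^{-1}(I-\varphi XB)^\top C(I-\varphi XB)$ gives $X-BXB\preceq\varphi\,(C+BXCXB)$. The proof then runs with $V(X)=\varphi(I-X^2)$ and yields the constant $\varphi$. In the other direction, for $B=\diag(1,0)$ and the orthogonal matrix $X=\frac1{\sqrt3}\left(\begin{smallmatrix}-1&\sqrt2\\ \sqrt2&1\end{smallmatrix}\right)$, the matrix $X-BXB$ has the eigenvalue $2/\sqrt3$. So the best constant valid for all $T\ge0$ lies between $2/\sqrt3\approx1.155$ and $\varphi\approx1.618$. We do not know its value.

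\appendix

\section{One-step bound under a moment condition}
\label{a:moment}

To prove Corollary~\ref{c:sgd}, we replace the assumption $0\preceq B\preceq I$ with one that holds only on average.

\begin{proposition}\label{p:moment}
Let $C\in\mathcal S_n$ be a square-integrable random matrix with $\E[C^2]\preceq(2-\delta)\,\E[C]$ for some $\delta\in(0,1]$. Set $B=I-C$ and $\Phi(X)=\E[BXB]$. Then $I-\Phi(I)\succeq\delta\,\E[C]$, and for all $T\ge0$,
\[
\|\Phi^T-\Phi^{T+1}\|_{\op\to\op}\le\frac{5}{\delta(T+1)}.
\]
\end{proposition}

\begin{proof}
Write $H=\E[C]$, $K=\E[C^2]$ and $D=I-\Phi(I)=2H-K$. The assumption gives $0\preceq K\preceq2H$ and $0\preceq\delta H\preceq D$. In particular, $\Phi(I)\preceq I$.

Fix $X\in\mathcal S_n$ with $\|X\|_\op\le1$, and let $Y=\Phi(X)$ and $\Delta=XB-BY$. Expanding the product,
\begin{equation}\label{eq:variance}
\E[\Delta^\top\Delta]=\Phi(X^2)-2Y^2+Y\Phi(I)Y=\Phi(X^2)-Y^2-YDY.
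\end{equation}
Let $G=\E[CB]=H-K$. Substituting $XB=\Delta+BY$ in $X-BXB=CXC+CXB+BXC$ and taking expectations, we get
\[
X-Y=\E[CXC]+\E[C\Delta+\Delta^\top C]+(GY+YG).
\]
The first term is at most $K$. The second is at most $K+\E[\Delta^\top\Delta]$, since $(C-\Delta)^\top(C-\Delta)\succeq0$. The third is at most $H+YHY$, since $H=(D+K)/2$ and $G=(D-K)/2$ give
\[
H+YHY-(GY+YG)=\tfrac12(I-Y)D(I-Y)+\tfrac12(I+Y)K(I+Y)\succeq0.
\]
Adding the three bounds, and using $K\preceq2H$, $H\preceq\delta^{-1}D$, $\delta\le1$ and \eqref{eq:variance}, we obtain
\[
X-Y\preceq5H+YHY+\E[\Delta^\top\Delta]\preceq\delta^{-1}\big(5D+\Phi(X^2)-Y^2\big).
\]
This is \eqref{eq:step} for the potential $V(X)=\delta^{-1}(5I-X^2)$, which lies between $0$ and $5\delta^{-1}I$ when $\|X\|_\op\le1$. The induction of Section~\ref{s:induction} now gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sgd}]
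The matrix $C=\gamma Q$ satisfies $\E[C^2]\preceq\gamma R\,\E[C]\preceq(2-\delta)\,\E[C]$. The errors $e_t=\theta^{(t)}-\theta^*$ obey $e_{t+1}=(I-\gamma Q_t)e_t$, so \eqref{eq:reduction} holds for them with $B=I-C$. By Proposition~\ref{p:moment},
\[
\E\,\mathcal R(\theta^{(T)})
=\frac{\E\big[e_T^\top\,\E[C]\,e_T\big]}{2\gamma}
\le\frac{\E\big[e_T^\top(I-\Phi(I))e_T\big]}{2\gamma\delta}
\le\frac{5\,\|\theta^*\|^2}{2\gamma\delta^2(T+1)}.\qedhere
\]
\end{proof}

\end{document}
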